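\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\e}{\mathbf e}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\W}{\mathbf W}
\newcommand{\Q}{\mathbf Q}
\newcommand{\D}{\mathbf D}
\newcommand{\1}{\mathbf 1}
\newcommand{\err}{\varepsilon}
\newcommand{\sigc}{\sigma_{\mathrm c}}
\newcommand{\sigg}{\sigma_{\mathrm g}}
\newcommand{\bc}{b_{\mathrm c}}
\newcommand{\bg}{b_{\mathrm g}}
\newcommand{\Tc}{T_{\mathrm c}}
\newcommand{\Tg}{T_{\mathrm g}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\DNR}{\mathrm{DNR}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
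\newcommand{\Hn}{\mathcal H_n}

\title{Decentralized Gradient Descent: Phase Modulation and the Minimax Budget over Unknown Noisy Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for decentralized gradient descent (DGD) over noisy links need a budget of order $\err^{-4}$ to reach a root mean squared error $\err$, with a constant set by the spectral gap. We determine the budget needed by the best protocol of any kind. The objectives are smooth and $\mu$-strongly convex. The agents share randomness, transmit with bounded power, do not know the mixing matrix, and hear only a noisy weighted sum of their neighbors' signals. Let $\Lambda$ bound the congestion of the best flow that balances the local gradients at the optimum, and let $\rho=\Lambda/(\mu\err)$. In the worst case over network sizes and over zero-mean noise of bounded variance, we prove that the optimal number of communication rounds is $\Theta(\rho^2\ln^2\rho/\SNR)$ for all sufficiently small $\err$, with universal constants. The optimal number of stochastic gradients is attained at the same time, up to an additive initialization cost. The upper bound comes from a variant of DGD that carries each iterate in the phase of the transmitted signal. The lower bound allows arbitrary coding and memory. It uses polynomially many agents and fading that is correlated across them, and its squared logarithm follows from Hilbert's inequality. We also show that nonlinear signaling is indispensable: if all agents follow a common linear rule, $\Omega(\rho^4/\SNR)$ rounds are needed, even on a known ring.
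\end{abstract}

\section{Introduction}

Sensors, robots and edge devices often have to agree on one model while each of them sees only its own data. For $N$ agents with private losses $f_i:\R^d\to\R$, the task is to find
\begin{equation}
x^\star=\arg\min_{x\in\R^d}\ \frac1N\sum_{i=1}^N f_i(x). \tag*{\{P\}}\label{P}
\end{equation}
Decentralized gradient descent (DGD) \cite{nedic,yuan} solves \ref{P} by combining local gradient steps with averaging among neighbors. In wireless and other constrained networks this average is received with noise, and every exchange costs time or energy.

Michelusi \cite{source} studied the total budget that DGD spends to reach a root mean squared error (RMSE) $\err$. In that analysis the run passes through a sequence of bottlenecks. The last one is communication noise, whose cost is bounded by a multiple of
\begin{equation}
\kappa^2\,\sigc^2\,\DNR/\err^4 .\label{old}
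\end{equation}
Here $\kappa$ is the condition number and $\sigc^2$ is the link noise variance. The gradient-diversity-to-network-connectivity ratio (DNR) is proportional to the squared ratio of gradient heterogeneity to spectral gap.

The bound \eqref{old} describes one algorithm. It leaves open how much of this cost is imposed by the channel, and whether the spectral gap is the right measure of the network. We address both questions for agents that use the same noisy averaging channel, do not know its weights, and may transmit anything within a power limit. For smooth, $\mu$-strongly convex losses and all sufficiently small $\err$, the minimax budget is
\begin{equation}
B^\star(\err)=\Theta\!\left(\bg\,\frac{\sigg^2}{\mu^2\err^2}+\bc\,\frac{\rho^2\ln^2\rho}{\SNR}\right),
\qquad \rho=\frac{\Lambda}{\mu\err},\label{new}
\end{equation}
with universal constants. The costs of a gradient round and a communication round are $\bg$ and $\bc$, and $\sigg^2$ is the gradient noise variance. Heterogeneity and connectivity enter through one number $\Lambda$. It bounds the congestion incurred when the local gradients at $x^\star$ are routed through the network so that they cancel. In dimension one this congestion is the largest ratio of gradient imbalance to capacity over all cuts.

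DGD is costly because it represents this balancing flow by the differences $x_i-x_j$ between iterates. These differences must shrink with $\err$, while the noise does not. We instead place the iterate in the \emph{phase} of the transmitted signal, using a shared random frequency. A tiny difference then produces a full-strength signal at high frequencies. On average, each receiver obtains a smoothed version of the weighted sum of the \emph{directions} from its neighbors, although it never hears a neighbor separately. This is enough to carry the flow.

The scope of \eqref{new} should be kept in mind. It is a worst case over all $N$ and over all noise with zero conditional mean and bounded conditional variance, which is the noise model of \cite{source}. The upper bound holds for every instance in this class. The lower bound uses a number of agents polynomial in $\rho$, and noise that is signal dependent and correlated across agents. We make no optimality claim for a fixed small network, for known weights, or for noise that is independent across agents.

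\subsection{Related Work}

With a diminishing consensus stepsize, DGD converges over quantized and noisy links \cite{qdgd,dimix,ncota,unified}. The RMSE guarantee for strongly convex losses is of order $t^{-1/4}$, which is also the rate reported in the recent tutorial \cite{tutorial}. The budget viewpoint, the operating modes and the use of stages are taken from \cite{source}.

Other methods handle link noise with extra state or extra exchanges. Examples are nested consensus \cite{snear}, robust gradient tracking \cite{shah} and primal-dual updates. For the last of these, Lei, Chen and Fang \cite{lei} proved asymptotic normality on a fixed network. \emph{The exponent $2$ on a fixed network is therefore not our contribution.} What \eqref{new} adds is the exact dependence on the network and the data, the logarithm, and optimality among all protocols. Theorem~\ref{thm:linear} shows that no common linear rule has this dependence.

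A total-variation penalty enforces exact consensus once its weight exceeds a cut-type threshold. This was used by Ben-Ameur, Bianchi and Jakubowicz \cite{tv}, and by Zhang, You and Ba\c{s}ar \cite{sign}, whose agents measure the sign of each neighbor's relative state. These are the closest algorithms to ours, and the penalty idea is theirs. They need one measurement per neighbor, whereas our agents receive a single noisy sum with unknown weights.

Our signaling also has precedents. Constant-modulus transmission was used for estimation at a fusion center in \cite{cm}, coupled oscillators for decentralized estimation in \cite{osc}, and modulo arithmetic for quantized decentralized training in \cite{moniqua}. Shared randomness appears in \cite{irncota}. The identity behind our demodulator is that of random Fourier features \cite{rff}.

Lower bounds for all algorithms in a broad class are known for noiseless links \cite{scaman,tyurin}, for computation over point-to-point noisy channels \cite{ayaso}, and for over-the-air optimization with a server \cite{jha}. The bounds of \cite{ayaso} already involve a conductance. To our knowledge, no matching bounds were known for a multi-hop averaging channel with unknown weights. Our hard instance exploits the logarithmic gap between the Hilbert matrix and its entrywise absolute value. This gap is classical in the study of triangular truncation \cite{kp}.

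\subsection{Contributions}

All statements below refer to the model of Sec.~\ref{sec:model}.
\begin{itemize}
\item We introduce phase-modulated DGD. It stores only the iterate and attains mean squared error $O(\ln^2t/t)$, with a bound that depends on the network only through $\Lambda$ (Theorem~\ref{thm:single}).
\item We give a multi-stage version, with one extra vector of memory, that controls the numbers of gradient and communication rounds separately (Theorem~\ref{thm:upper}).
\item We prove lower bounds for all protocols (Theorem~\ref{thm:lower}). They match for small $\err$, including the squared logarithm, and give \eqref{new} (Corollary~\ref{cor:main}).
\item We prove that every common linear rule needs $\Omega(\rho^4/\SNR)$ rounds on a ring of $N=\Theta(\rho)$ agents (Theorem~\ref{thm:linear}).
\end{itemize}

Sec.~\ref{sec:model} formulates the problem. Sec.~\ref{sec:single} analyzes one round, and Sec.~\ref{sec:budget} derives the minimax budget. Sec.~\ref{sec:linear} treats linear protocols, and Sec.~\ref{sec:concl} concludes. The proofs are in the appendices.

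\subsection{Notation}

A bold vector $\mathbf z=(z_1,\dots,z_N)$ stacks one block per agent. We normalize by the number of agents:
\[
\langle\mathbf z,\mathbf z'\rangle_N=\frac1N\sum_i z_i^\top z_i',\qquad \|\mathbf z\|_N^2=\frac1N\sum_i\|z_i\|^2 .
\]
Squared errors and variances are thus those of \cite{source} divided by $N$, which leaves \eqref{old} unchanged. We write $\x^\star=(x^\star,\dots,x^\star)$ and $\nabla f(\x)=(\nabla f_i(x_i))_i$. For matrices, $\|\cdot\|$ is the spectral norm. The functions $\exp$ and $\sin$ act entrywise, $\odot$ is the entrywise product, $(\cdot)^*$ is complex conjugation, and $\mathrm j^2=-1$. The first standard basis vector of $\R^d$ is $\iota$. The letter $C$ denotes a universal constant whose value may change. Table~\ref{tab} lists the main symbols.

\begin{table}[t]
\centering
\caption{Main symbols}\label{tab}
\begin{tabular}{ll|ll}
\toprule
$\mu,L,\kappa$ & strong convexity, smoothness, $L/\mu$ & $\Lambda$ & bound on the congestion\\
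$R$ & bound on $\|x^\star\|$ & $\rho$ & $\Lambda/(\mu\err)$\\
$\sigg^2,\sigc^2$ & gradient and link noise variances & $\Tg,\Tc$ & gradient and communication rounds\\
$P$, $\SNR$ & power limit, $P/\sigc^2$ & $\bg,\bc$ & cost of one such round\\
\bottomrule
\end{tabular}
\end{table}

\section{System Model and Budget Formulation}\label{sec:model}

Time is divided into rounds. In a \emph{gradient round}, agent $i$ picks a query point $q_{i,t}$ and observes $\nabla f_i(q_{i,t})+\epsilon_{\mathrm g,i,t}$. In a \emph{communication round}, it transmits $u_{i,t}\in\mathbb C^d$ with $\|u_{i,t}\|^2\le P$ and receives
\begin{equation}
y_{i,t}=\sum_{j=1}^N w_{ij}u_{j,t}+\epsilon_{\mathrm c,i,t}.\label{channel}
\end{equation}
This is the channel of \cite{source}, except that the input need not be the iterate. Complex signals are a convenience, since one complex round amounts to two real ones. The two kinds of round cost $\bg$ and $\bc$. A round may also do both operations, at a cost $b_{\mathrm{dgd}}\ge\max\{\bg,\bc\}$. Local arithmetic is free.

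A \emph{protocol} fixes in advance the number of rounds and the kind of each round. At the start of every round, all agents observe a common random variable that is independent of the past. Its law is chosen by the protocol, and it can also supply private randomness. The queries, signals and final output $\hat x_i$ of agent $i$ are arbitrary measurable functions of the common randomness so far and of that agent's earlier observations. These functions may depend on $i$, $N$, $\err$ and the constants in the assumptions below. They may not depend on $\W=[w_{ij}]$ or on the losses in any other way.

\subsection{Assumptions}

\begin{assumption}\label{as:f}
Every $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\|x^\star\|\le R$.
\end{assumption}

\begin{assumption}\label{as:W}
$\W$ is nonnegative, symmetric and stochastic, and its graph is connected. Its second largest eigenvalue is $\lambda_2$.
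\end{assumption}

Let $\mathcal F_t$ contain everything up to and including the choice of the queries and signals of round $t$.

\begin{assumption}\label{as:noise}
Given $\mathcal F_t$, both noises have mean zero, and
\[
\E[\|\boldsymbol\epsilon_{\mathrm g,t}\|_N^2\mid\mathcal F_t]\le\sigg^2,\qquad
\E[\|\boldsymbol\epsilon_{\mathrm c,t}\|_N^2\mid\mathcal F_t]\le\sigc^2 .
\]
\end{assumption}

We take $\sigc>0$ and set $\SNR=P/\sigc^2$. Since the signals are bounded, Assumption~\ref{as:noise} includes noise whose variance grows with the signal power, as under fading.

\subsection{Definitions}

Let $g_i=\nabla f_i(x^\star)$, so that $\sum_ig_i=0$. A \emph{balancing flow} is a family $\varphi_{ij}=-\varphi_{ji}\in\R^d$ such that
\begin{equation}
g_i=\sum_j w_{ij}\varphi_{ij}\qquad\text{for all }i.\label{flow}
\end{equation}
The link $(i,j)$ has capacity $w_{ij}$ and carries $w_{ij}\varphi_{ij}$. The \emph{congestion} $\Lambda^\star$ is the least value of $\max_{i,j}\|\varphi_{ij}\|$ over balancing flows.

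\begin{assumption}\label{as:flow}
$\Lambda^\star\le\Lambda$, where $\Lambda>0$.
\end{assumption}

To relate $\Lambda^\star$ to familiar quantities, let $w(S)=\sum_{i\in S,j\notin S}w_{ij}$ for a nonempty proper subset $S$ of the agents. Define
\[
\TV(\x)=\frac1N\sum_{i<j}w_{ij}\|x_i-x_j\|,\qquad
\Phi=\min_S\frac{N\,w(S)}{|S|(N-|S|)},\qquad G=\max_i\|g_i\| .
\]
The next lemma is standard flow--cut duality.

\begin{lemma}\label{lem:flow}
$\Lambda^\star$ is the least constant such that $|\langle\g,\x\rangle_N|\le\Lambda^\star\TV(\x)$ for all $\x$. If $d=1$, then $\Lambda^\star=\max_S|\sum_{i\in S}g_i|/w(S)$. For every $d$,
\[
G\le\Lambda^\star\le\frac{2G}{\Phi}\le\frac{2G}{1-\lambda_2}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

In our normalization the DNR of \cite{source} is at least $\|\g\|_N^2/(\mu(1-\lambda_2))^2$. Hence $(\Lambda^\star/\mu)^2\le4(G/\|\g\|_N)^2\,\DNR$. When the local gradients have comparable norms, $(\Lambda^\star/\mu)^2$ is thus at most a constant times the DNR. It can be far smaller. On a ring, $1/\Phi$ is of order $N$ and $1/(1-\lambda_2)$ is of order $N^2$.

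An \emph{instance} consists of losses, a mixing matrix and a noise law satisfying Assumptions~\ref{as:f}--\ref{as:flow}. A protocol for $N$ agents is \emph{$\err$-accurate} if $\E\|\hat\x-\x^\star\|_N^2\le\err^2$ on every instance with $N$ agents. We write $\Tg$ and $\Tc$ for the numbers of its rounds that compute and that communicate. The \emph{minimax budget} is
\begin{equation}
B^\star(\err)=\sup_{N\ge2}\ \inf\{\text{total cost of an $\err$-accurate protocol for $N$ agents}\}.\label{Bstar}
\end{equation}

\section{Single-Round Analysis}\label{sec:single}

\subsection{Phase-modulated consensus}

Suppose the agents hold $\x=(x_i)$. The round has two parameters, a stepsize $\eta>0$ and a level $\ell\ge1$. Set
\begin{equation}
\omega_0=\frac{\mu}{8\Lambda},\qquad
K=\max\Big\{1,\ \min\Big\{e^{\ell},\ \frac1{9\eta\mu\ell}\Big\}\Big\}.\label{K}
\end{equation}
If $K=1$, the consensus signal is $\mathbf c=\mathbf 0$. Otherwise the agents draw a common frequency $\omega$ with density $1/(\omega\ln K)$ on $[\omega_0,K\omega_0]$. They also draw an independent common $d\times d$ matrix $\Xi$ with i.i.d.\ $\mathcal N(0,1)$ entries. Agent $i$ transmits $u_i$, receives $y_i$, and forms $c_i$:
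\begin{equation}
u_i=\sqrt{P/d}\,\exp(\mathrm j\,\omega\,\Xi x_i),\qquad
c_i=\frac{\Lambda\ln K}{P}\,\Xi^\top\operatorname{Im}(u_i\odot y_i^*).\label{pm}
\end{equation}
The signal has power exactly $P$, whatever the size of $x_i$. We show in Appendix~\ref{app:round} that
\begin{equation}
\E c_i=\Lambda\sum_jw_{ij}(x_i-x_j)\int_{\omega_0}^{K\omega_0}e^{-\omega^2\|x_i-x_j\|^2/2}\,d\omega .\label{mean}
\end{equation}
When $1/(K\omega_0)\ll\|x_i-x_j\|\ll1/\omega_0$, the $j$th term is close to $\sqrt{\pi/2}\,\Lambda w_{ij}$ times the unit vector along $x_i-x_j$. The pull between neighbors therefore stays at full strength as they approach each other. The price is the gain $\ln K$ in \eqref{pm}, which also multiplies the noise.

\begin{lemma}\label{lem:round}
Let Assumptions~\ref{as:f}--\ref{as:flow} hold. Put $\e=\x-\x^\star$ and $\h=\g+\mathbf c$. Conditionally on everything before the round,
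\begin{equation}
\E\big[-2\langle\h,\e\rangle_N+3\eta\|\h\|_N^2\big]
\le\frac\mu2\|\e\|_N^2+\frac{8\Lambda^2}{\mu}e^{-\ell}+\eta V_\ell,\label{key}
\end{equation}
where
\[
V_\ell=\Lambda^2\Big(78\,\ell+\frac{15\,\ell^2}{\SNR}\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

The three terms in \eqref{key} have different roles.
\begin{enumerate}
\item The first comes from differences too large for the lowest frequency. Strong convexity absorbs it, so no projection is needed.
\item The second comes from differences too small for the highest frequency. It decays exponentially in $\ell$.
\item The third has the form of a gradient noise with variance $V_\ell$.
\end{enumerate}

\subsection{Phase-modulated DGD}

Starting from $x_{i,0}=0$, every agent computes and communicates in each round, and updates
\begin{equation}
x_{i,t+1}=x_{i,t}-\eta_t\big(\nabla f_i(x_{i,t})+\epsilon_{\mathrm g,i,t}+c_{i,t}\big).\label{pmdgd}
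\end{equation}
Here $\mathbf c_t$ is formed at $\x_t$ with
\[
\eta_t=\frac4{\mu(t+12\kappa)},\qquad \ell_t=\ln(t+12\kappa).
\]

\begin{theorem}\label{thm:single}
Under Assumptions~\ref{as:f}--\ref{as:flow}, for all $N$, $d$ and $T\ge1$,
\[
\E\|\x_T-\x^\star\|_N^2\le\frac{144\,\kappa^2R^2}{(T+10\kappa)^2}
+\frac{16}{\mu^2T}\Big(3\sigg^2+80\Lambda^2\ell_T+\frac{15\Lambda^2\ell_T^2}{\SNR}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:single}.
\end{proof}

Like DGD, the method stores only the iterate. It needs $\mu$, $L$, $\Lambda$ and $P$, but not $N$, $\W$, the noise levels or the target accuracy. With the other parameters fixed and $\err\to0$, it reaches RMSE $\err$ in $O(\rho^2\ln^2\rho/\SNR)$ rounds. Theorem~\ref{thm:lower} shows that this order is optimal.

\section{Multi-Stage Budget Complexity}\label{sec:budget}

\subsection{Achievable budget}

Recursion \eqref{pmdgd} uses equally many gradients and transmissions. We now decouple the two. Let $\rho\ge2$ and $R\ge2\err$, and set
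\[
\ell=\ln(64\rho^2),\qquad M_s=R^2\Big(1-\frac1{32\kappa}\Big)^s .
\]
Start from $\x=\mathbf 0$. For each $s=0,1,\dots$ with $M_s>\err^2$, run the following stage. Then output $\x$.
\begin{enumerate}
\item \emph{Computation.} Average $n_s=\max\{1,\lceil8\sigg^2/(\mu LM_s)\rceil\}$ noisy gradients at $\x$. Call the average $\hat\g$, and store $\mathbf v=\x-\hat\g/L$.
\item \emph{Local update.} If $M_s\ge4\Lambda^2/\mu^2$, replace $\x$ by $\mathbf v$ and end the stage.
\item \emph{Communication.} Otherwise let $m_s=\lceil512V_\ell/(\mu LM_s)\rceil$ and $\mathbf z_0=\x$. For $0\le\tau<m_s$, set
\begin{equation}
\mathbf z_{\tau+1}=\mathbf z_\tau-\beta_\tau\big(\mathbf z_\tau-\mathbf v+\mathbf c_\tau/L\big),\qquad \beta_\tau=\frac4{\tau+8},\label{inner}
\end{equation}
where $\mathbf c_\tau$ is formed at $\mathbf z_\tau$ with parameters $(\beta_\tau/L,\ell)$. Replace $\x$ by $\mathbf z_{m_s}$.
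\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $\rho\ge2$ and $R\ge2\err$. For all $N$ and $d$, this protocol is $\err$-accurate and has
\[
\Tg\le C\Big(\kappa\ln\frac R\err+\frac{\sigg^2}{\mu^2\err^2}\Big),\qquad
\Tc\le C\Big((\kappa+\rho^2)\ln\rho+\frac{\rho^2\ln^2\rho}{\SNR}\Big).
\]
Its cost is $\bg\Tg+\bc\Tc$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Lower bound for all protocols}

One might suspect that the factor $\ln^2\rho$ reflects a wasteful choice of frequencies, or that coding could remove the noise term altogether. The next theorem rules out both.

\begin{theorem}\label{thm:lower}
Let $R\ge8\err$ and $d\ge1$.
\begin{enumerate}
\item[(a)] For every $N$, each $\err$-accurate protocol has $\Tg\ge\sigg^2/(16\mu^2\err^2)$.
\item[(b)] Let $n$ be an integer with $3\le n\le\rho/320$. There is an $N\le Cd\,(1+\SNR^{-1})\,n^2\rho^2\ln^4n$ for which each $\err$-accurate protocol has
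\[
\Tc\ge2^{-22}\,\frac{\rho^2\ln^2n}{\SNR}.
\]
This remains true if the gradients are exact and unlimited in number.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

In the hard instance the agents occupy $n$ sites on a line, and sites at distance $r$ are linked with weight proportional to $r^{-2}$. The optimum depends on how many agents each site holds. Tilt these populations linearly along the line. The optimum then moves in proportion to the absolute row sums of the Hilbert matrix $[1/(b-a)]$, which are of order $\ln n$. The received signals change through the Hilbert matrix itself, whose norm is at most $\pi$. The tilt is therefore harder to detect, by a factor $\ln n$ in amplitude, than its effect on the optimum suggests.

\subsection{The minimax budget}

\begin{corollary}\label{cor:main}
Let $\Psi=\bg\sigg^2/(\mu\err)^2+\bc\,\rho^2\ln^2\rho/\SNR$. Suppose that
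\begin{equation}
\rho\ge960,\qquad R\ge8\err,\qquad \ln\rho\ge\SNR,\qquad \rho^2\ge\kappa,\qquad \bg\kappa\ln(R/\err)\le\Psi .\label{cond}
\end{equation}
Then $\Psi/C\le B^\star(\err)\le C\Psi$ in every dimension $d$. If $\bc>0$ and all parameters other than $\err$ are fixed, \eqref{cond} holds for all sufficiently small $\err$.
\end{corollary}
\begin{proof}
Under \eqref{cond} we have $(\kappa+\rho^2)\ln\rho\le2\rho^2\ln^2\rho/\SNR$, so Theorem~\ref{thm:upper} gives the upper bound. For the lower bound take $n=\lfloor\rho/320\rfloor\ge3$. Then $\rho\le640n\le n^7$, so $\ln n\ge(\ln\rho)/7$. Every protocol costs at least $\max\{\bg\Tg,\bc\Tc\}$, and Theorem~\ref{thm:lower} applies.
\end{proof}

Taking $\bg=0$ and $\bc=b_{\mathrm{dgd}}=1$ gives the minimax number of communication rounds. For general costs and under \eqref{cond}, the corollary leaves two regimes.

\subsubsection{Gradient-noise-dominated regime}
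When $\bc\Lambda^2\ln^2\rho\le\bg\sigg^2\,\SNR$, the budget has the order of single-agent stochastic gradient descent at noise level $\sigg$. The network then affects only the constant.

\subsubsection{Communication-noise-dominated regime}
Communication noise takes over when
\[
\err<\frac\Lambda\mu\exp\Big(-\frac{\sigg}{\Lambda}\sqrt{\frac{\bg\,\SNR}{\bc}}\Big).
\]
It is thus the final bottleneck for the best protocol too, as \cite{source} found for the DGD bound. However, its cost outgrows that of gradient noise only by a squared logarithm.

\section{The Cost of Linear Signaling}\label{sec:linear}

Call a protocol \emph{linear} if all agents apply the same rule, and each query, signal and output is a real-linear function of the agent's earlier observations. The coefficients may be matrices, and may depend on time and on the common randomness. Memory is unlimited. This class contains DGD, gradient tracking, and primal-dual and momentum methods, when they start at zero and use common preset stepsizes. It allows any number of local steps or consensus rounds. For linear protocols we relax the power limit to $\E\|\mathbf u_t\|_N^2\le P$ on every instance considered.

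\begin{theorem}\label{thm:linear}
Let $\rho\ge7$ and $R\ge4\err$. There is a ring with $\rho/6\le N\le\rho$ agents and weights $w_{i,i\pm1}=1/2$ such that the following holds. If a linear protocol has RMSE at most $\err$ on all instances on this ring, then
\[
\Tc\ge2^{-16}\rho^4/\SNR .
\]
For $d=1$, one still has $\Tc\ge2^{-17}\rho^3/\SNR$ if the link noise is restricted to be i.i.d.\ complex Gaussian across agents and rounds. Both bounds hold with exact gradients, and the protocol may be designed for this ring.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

On the class defined by $\Lambda$, a quartic cost is therefore unavoidable for all linear protocols, and not only for DGD. At fixed $\SNR$ and $\kappa$, they need $\Omega(N^4)$ rounds on this ring, or $\Omega(N^3)$ under white noise. Phase modulation needs $O(N^2\ln^2N)$ rounds in both cases.

\section{Concluding Remarks}\label{sec:concl}

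For small target errors, we have determined the minimax budget of smooth strongly convex optimization over an unknown noisy averaging channel. It is governed by a flow congestion, carries a necessary squared logarithm, and is attained by phase modulation. Common linear rules cannot attain it.

Three questions remain open. When $\SNR\gg\ln\rho$, our bounds on $\Tc$ do not match, and acceleration may help. We have not determined the optimal budget for a given $N$, or under noise that is independent across agents. Finally, our modulator multiplies by a dense random matrix, and a structured transform with the same guarantee would be preferable in high dimension.

\appendices

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

Let $\mathcal C$ be the set of vectors $(\sum_jw_{ij}\varphi_{ij})_i$ with $\varphi_{ij}=-\varphi_{ji}$ and $\|\varphi_{ij}\|\le1$. It is compact, convex and symmetric. The inner product of such a vector with $\x$ is $\frac1N\sum_{i<j}w_{ij}\varphi_{ij}^\top(x_i-x_j)$, so the support function of $\mathcal C$ is $\TV$. By separation, $\g\in\lambda\mathcal C$ if and only if $|\langle\g,\x\rangle_N|\le\lambda\TV(\x)$ for all $\x$. This is the first claim.

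For scalar $x_i$, let $S_r=\{i:x_i>r\}$. Then
\[
\x=(\min_ix_i)\1+\int\1_{S_r}\,dr,\qquad N\,\TV(\x)=\int w(S_r)\,dr,
\]
with both integrals over $[\min_ix_i,\max_ix_i)$. Since $\sum_ig_i=0$, it suffices to test indicator vectors. This gives the cut formula.

Let $\bar x$ be the average of the $x_i$. For $\x=\1_S$ we have $\sum_i|x_i-\bar x|=2|S|(N-|S|)/N\le2w(S)/\Phi$. The decomposition above and the triangle inequality then give
\[
\frac1N\sum_i\|x_i-\bar x\|\le\frac2\Phi\,\TV(\x)
\]
for all scalar $x_i$. For vectors, apply this to $\xi^\top x_i$ and average over a standard Gaussian $\xi$. Hence $|\langle\g,\x\rangle_N|\le\frac GN\sum_i\|x_i-\bar x\|\le(2G/\Phi)\TV(\x)$. The Rayleigh quotient of $\1_S$ gives $\Phi\ge1-\lambda_2$. Finally, \eqref{flow} gives $G\le\Lambda^\star$. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

In all cases, \eqref{K} implies
\begin{equation}
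1/K\le e^{-\ell}+9\eta\mu\ell,\qquad \ln K\le\ell,\qquad 9\eta\mu K\ln K\le1 .\label{Kprop}
\end{equation}
Since $\ell\ge1$, it suffices to bound the left side of \eqref{key} by
\begin{equation}
\frac\mu2\|\e\|_N^2+\frac{8\Lambda^2}{\mu K}+\eta\Lambda^2\Big(6+\frac{15\ln^2K}{\SNR}\Big).\label{goal}
\end{equation}
If $K=1$, this follows from $\|\g\|_N\le\Lambda$ and $-2\langle\g,\e\rangle_N\le\frac\mu2\|\e\|_N^2+2\Lambda^2/\mu$.

Let $K>1$. Write $\Delta_{ij}=x_i-x_j$ and $s_{ij}=\|\Delta_{ij}\|$, and let $\xi_1^\top,\dots,\xi_d^\top$ be the rows of $\Xi$. By \eqref{channel} and \eqref{pm}, $c_i=c_i'+c_i''$ with
\[
c_i'=\Lambda\ln K\sum_jw_{ij}Z_{ij},\qquad
Z_{ij}=\frac1d\sum_{k=1}^d\xi_k\sin(\omega\xi_k^\top\Delta_{ij}),\qquad
c_i''=\frac{\Lambda\ln K}P\,\Xi^\top\operatorname{Im}(u_i\odot\epsilon_{\mathrm c,i}^*).
\]
The noise part $\mathbf c''$ has mean zero given $(\omega,\Xi)$.

\emph{Mean.} Gaussian integration by parts gives $\E[\xi\sin(\xi^\top a)]=a\,e^{-\|a\|^2/2}$. Hence $\E[Z_{ij}\mid\omega]=\omega\Delta_{ij}e^{-\omega^2s_{ij}^2/2}$, and averaging over $\omega$ gives \eqref{mean}. By the symmetry of $\W$,
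\[
\langle\E\mathbf c,\e\rangle_N=\frac\Lambda N\sum_{i<j}w_{ij}\,s_{ij}^2\int_{\omega_0}^{K\omega_0}e^{-\omega^2s_{ij}^2/2}\,d\omega .
\]
For $s>0$, the integral of $s^2e^{-\omega^2s^2/2}$ over $\omega\in(0,\infty)$ is $\sqrt{\pi/2}\,s\ge5s/4$. The part below $\omega_0$ is at most $\omega_0s^2$. The part above $K\omega_0$ is at most
\[
\frac1{K\omega_0}\int_0^\infty\omega s^2e^{-\omega^2s^2/2}\,d\omega=\frac1{K\omega_0}.
\]
Moreover, $\frac1N\sum_{i<j}w_{ij}s_{ij}^2\le2\|\e\|_N^2$ and $\frac1N\sum_{i<j}w_{ij}\le\frac12$. Lemma~\ref{lem:flow} gives $\langle\g,\e\rangle_N\ge-\Lambda\TV(\x)$. With $\omega_0=\mu/(8\Lambda)$ we obtain
\begin{equation}
\langle\E\h,\e\rangle_N\ge\frac\Lambda4\TV(\x)-\frac\mu4\|\e\|_N^2-\frac{4\Lambda^2}{\mu K}.\label{drift}
\end{equation}

\emph{Second moment.} Put $z=\omega s_{ij}$. The $d$ terms of $Z_{ij}$ are i.i.d.\ given $\omega$. Using $\sin^2a\le|a|$ and the Cauchy--Schwarz inequality,
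\[
\E[\|Z_{ij}\|^2\mid\omega]\le z^2e^{-z^2}+\frac1d\,\E\big[\|\xi\|^2\,|\omega\xi^\top\Delta_{ij}|\ \big|\ \omega\big]
\le z+\frac{\sqrt{d(d+2)}}d\,z\le3z .
\]
Since $\E\omega\le K\omega_0/\ln K$, Jensen's inequality gives
\[
\E\|\mathbf c'\|_N^2\le6\Lambda^2K\omega_0(\ln K)\TV(\x)=\tfrac34\,\mu K(\ln K)\,\Lambda\TV(\x).
\]
For a $d\times d$ standard Gaussian matrix, $\E\|\Xi\|\le2\sqrt d$ \cite[Sec.~7.3]{vershynin}. Also $\operatorname{Var}\|\Xi\|\le1$, because a $1$-Lipschitz function of a standard Gaussian vector has variance at most one \cite[Sec.~3.7]{blm}. Thus $\E\|\Xi\|^2\le5d$. The entries of $u_i$ have modulus $\sqrt{P/d}$, so Assumption~\ref{as:noise} yields $\E\|\mathbf c''\|_N^2\le5\Lambda^2\ln^2K/\SNR$. The vector $\mathbf c''$ is uncorrelated with $\g+\mathbf c'$. Therefore
\begin{equation}
\E\|\h\|_N^2\le2\Lambda^2+\tfrac32\,\mu K(\ln K)\,\Lambda\TV(\x)+\frac{5\Lambda^2\ln^2K}{\SNR}.\label{second}
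\end{equation}

Combine \eqref{drift} and \eqref{second}. The coefficient of $\Lambda\TV(\x)$ is $-\frac12+\frac92\eta\mu K\ln K$, which is nonpositive by \eqref{Kprop}. The remaining terms are \eqref{goal}. \qed

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

For $\e=\x-\x^\star$ and $\mathbf q=\nabla f(\x)-\g$, Assumption~\ref{as:f} gives the standard inequalities \cite[Ch.~2]{nesterov}
\begin{equation}
\langle\mathbf q,\e\rangle_N\ge\mu\|\e\|_N^2,\qquad
\|\mathbf q\|_N^2\le L\langle\mathbf q,\e\rangle_N,\qquad
\|\e-\mathbf q/L\|_N\le(1-1/\kappa)\|\e\|_N .\label{std}
\end{equation}
Recursion \eqref{pmdgd} reads $\e_{t+1}=\e_t-\eta_t(\mathbf q_t+\boldsymbol\epsilon_{\mathrm g,t}+\h_t)$. Let $a_t=\E\|\e_t\|_N^2$. Expanding the square,
\[
a_{t+1}\le a_t+\E\big[-2\eta_t\langle\mathbf q_t,\e_t\rangle_N+3\eta_t^2\|\mathbf q_t\|_N^2\big]+3\eta_t^2\sigg^2
+\eta_t\E\big[-2\langle\h_t,\e_t\rangle_N+3\eta_t\|\h_t\|_N^2\big].
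\]
Since $3\eta_tL\le1$, the first expectation is at most $-\eta_t\mu a_t$ by \eqref{std}. Apply Lemma~\ref{lem:round} to the second, and note that $8e^{-\ell_t}/\mu=2\eta_t$. For $t<T$ this gives
\[
a_{t+1}\le(1-\eta_t\mu/2)\,a_t+\eta_t^2A,\qquad A=3\sigg^2+80\Lambda^2\ell_T+15\Lambda^2\ell_T^2/\SNR .
\]
With $\tau=t+12\kappa$, it follows that
\[
\tau(\tau-1)a_{t+1}\le(\tau-1)(\tau-2)a_t+16A/\mu^2 .
\]
Sum over $t<T$. The claim follows from $a_0\le R^2$ and $(T+12\kappa-1)(T+12\kappa-2)\ge(T+10\kappa)^2$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We show by induction that $\E\|\x-\x^\star\|_N^2\le M_s$ at the start of stage $s$. This holds for $s=0$. Fix a stage and write $M=M_s>\err^2$. Let
\[
\mathbf b=\mathbf v-\x^\star+\g/L=\e-(\mathbf q+\bar{\boldsymbol\epsilon})/L,
\]
where $\bar{\boldsymbol\epsilon}$ is the averaged gradient noise. It has conditional mean zero, and $\E\|\bar{\boldsymbol\epsilon}/L\|_N^2\le\sigg^2/(L^2n_s)\le M/(8\kappa)$. By \eqref{std},
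\begin{equation}
\E\|\mathbf b\|_N^2\le\Big(1-\frac7{8\kappa}\Big)M .\label{b}
\end{equation}

\emph{Local stages.} By \eqref{std}, $\|\g\|_N\le\Lambda$ and the convexity of the square,
\[
\|\e-(\mathbf q+\g)/L\|_N^2\le\Big(1-\frac1\kappa\Big)\|\e\|_N^2+\frac1\kappa\frac{\Lambda^2}{\mu^2}.
\]
Since $\Lambda^2/\mu^2\le M/4$, we get $\E\|\mathbf v-\x^\star\|_N^2\le(1-\frac5{8\kappa})M\le M_{s+1}$.

\emph{Communicating stages.} Let $\e_\tau=\mathbf z_\tau-\x^\star$, $\beta=\beta_\tau\le\frac12$ and $\eta=\beta/L$. Then \eqref{inner} reads $\e_{\tau+1}=\e_\tau-\beta(\e_\tau-\mathbf b)-\eta\h_\tau$. We use the identity
\[
2\langle\e_\tau,\e_\tau-\mathbf b\rangle_N=\|\e_\tau\|_N^2-\|\mathbf b\|_N^2+\|\e_\tau-\mathbf b\|_N^2 .
\]
It gives
\[
\|\e_{\tau+1}\|_N^2\le(1-\beta)\|\e_\tau\|_N^2+\beta\|\mathbf b\|_N^2-(\beta-2\beta^2)\|\e_\tau-\mathbf b\|_N^2
+\eta\big(-2\langle\h_\tau,\e_\tau\rangle_N+2\eta\|\h_\tau\|_N^2\big).
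\]
The third term is nonpositive. Our choice of $\ell$ gives $8\Lambda^2e^{-\ell}/(\mu L)=\err^2/(8\kappa)\le M/(8\kappa)$. Let $a_\tau=\E\|\e_\tau\|_N^2$. By Lemma~\ref{lem:round} and \eqref{b},
\[
a_{\tau+1}\le\Big(1-\beta\Big(1-\frac1{2\kappa}\Big)\Big)a_\tau+\beta\Big(1-\frac3{4\kappa}\Big)M+\frac{\beta^2V_\ell}{L^2}.
\]
Let $\Gamma_\tau=\max\{0,\,a_\tau-(1-\frac1{4\kappa})M\}$. Since $(1-\frac1{2\kappa})(1-\frac1{4\kappa})\ge1-\frac3{4\kappa}$ and $\kappa\ge1$, we have $\Gamma_{\tau+1}\le(1-\beta/2)\Gamma_\tau+\beta^2V_\ell/L^2$. Therefore
\[
(\tau+8)(\tau+7)\Gamma_{\tau+1}\le(\tau+7)(\tau+6)\Gamma_\tau+16V_\ell/L^2 .
\]
Sum over $\tau<m_s$, and use $m_s\ge1$ and $\Gamma_0\le M/(4\kappa)$:
\[
\Gamma_{m_s}\le\frac34\Gamma_0+\frac{16V_\ell}{L^2m_s}\le\frac{3M}{16\kappa}+\frac M{32\kappa}.
\]
Hence $a_{m_s}\le(1-\frac1{32\kappa})M=M_{s+1}$. This completes the induction and proves $\err$-accuracy.

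\emph{Cost.} There are at most $1+64\kappa\ln(R/\err)$ stages, and at most $1+64\kappa\ln(2\rho)$ of them communicate. The sum of $1/M_s$ over all stages is geometric and at most $32\kappa/\err^2$. Therefore
\[
\Tg\le1+64\kappa\ln\frac R\err+\frac{256\,\sigg^2}{\mu^2\err^2},\qquad
\Tc\le1+64\kappa\ln(2\rho)+\frac{2^{14}V_\ell}{\mu^2\err^2}.
\]
Finally, $\ell\le8\ln\rho$ for $\rho\ge2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the two-point method \cite[Ch.~2]{tsybakov}. Write $\KL$ for relative entropy. Between Gaussians with covariance $\sigma^2\mathbf I$ and means $m,m'$, it equals $\|m-m'\|^2/(2\sigma^2)$. By Pinsker's inequality, the expectations of a $[0,1]$-valued function under two laws differ by at most $\sqrt{\KL/2}$. Let $\mathsf S$ collect all the common randomness.

\subsection*{Part (a)}

Assume $\sigg>0$. Take $w_{ij}=1/N$, no link noise, and $f_i(x)=\frac\mu2\|x-\theta\iota\|^2$ with $\theta\in\{0,4\err\}$. The congestion is zero. Give all agents the same gradient noise $\nu_t\iota$, with $\nu_t$ i.i.d.\ $\mathcal N(0,\sigg^2)$. The outputs are then functions of $\mathsf S$ and of the $\Tg$ variables $\nu_t-\mu\theta$, so $\KL\le8\Tg\mu^2\err^2/\sigg^2$.

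Consider the fraction of agents with $\iota^\top\hat x_i\ge2\err$. By Markov's inequality, its expectation is at most $1/4$ for $\theta=0$ and at least $3/4$ for $\theta=4\err$. Hence $\KL\ge1/2$, which proves (a).

\subsection*{Part (b)}

Let $\Hn=\sum_{r=1}^n1/r$, and set
\[
k=\Big\lfloor\frac{\rho(\Hn-1)}{32n}\Big\rfloor,\qquad \delta=\frac1k .
\]
Since $\rho\ge320n$ and $\Hn\ge11/6$, we have $k\ge10\Hn-11\ge4\Hn$. Also $\Hn-1\ge\ln\frac{n+1}2\ge\frac12\ln n$. Thus
\begin{equation}
\delta\Hn\le\frac14,\qquad \frac{\rho\ln n}{128}\le\frac{\rho(\Hn-1)}{64}\le nk\le\frac{\rho(\Hn-1)}{32}.\label{nk}
\end{equation}
Let $N$ be the least multiple of $n^2k$ such that
\begin{equation}
N\ge d\,n^4k^2\Big(3+\frac{(\pi+\Hn)^2}{128\,\SNR}\Big).\label{N}
\end{equation}
By \eqref{nk}, $N$ obeys the bound in the theorem. Suppose that some $\err$-accurate protocol has
\begin{equation}
T:=\Tc\le\frac{(nk)^2}{200\,\SNR}.\label{contra}
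\end{equation}
We derive a contradiction. This proves (b), because $200\cdot128^2<2^{22}$.

\emph{Step 1: two networks.} For sites $a,b\in\{1,\dots,n\}$ with $a\ne b$, and for $z\in\{0,1\}$, define
\[
v_a=\frac{2a-n-1}n,\qquad p_a^z=\frac{1+z\delta v_a}n,\qquad
J_{ab}=\frac1{8(a-b)^2},\qquad Q^z_{ab}=J_{ab}\,\frac{p_a^z+p_b^z}{2p_a^z}.
\]
The $p^z_a$ sum to one and lie in $[\frac1{2n},\frac3{2n}]$. Hence $\sum_{b\ne a}Q^z_{ab}\le2\cdot\pi^2/24<1$. Choose the diagonal so that $\Q^z$ is stochastic. The products $p_a^zQ_{ab}^z$ are symmetric in $(a,b)$.

Place $Np_a^z$ agents at site $a$; this number is an integer. For $i$ at site $a$ and $j$ at site $b$, let $w_{ij}=Q^z_{ab}/(Np_b^z)$. Every such placement satisfies Assumption~\ref{as:W}.

\emph{Step 2: losses and congestion.} For both values of $z$, an agent at site $a$ has the loss
\[
\frac\mu2\|x-\theta_a\iota\|^2,\qquad \theta_a=\frac\Lambda{2\mu}\sum_{b\ne a}J_{ab}\operatorname{sign}(a-b).
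\]
The $\theta_a$ sum to zero, and $\theta_a$ has the sign of $v_a$. So $x^\star=0$ for $z=0$. For $z=1$ we have $x^\star=\bar\theta\iota$, where
\begin{equation}
\bar\theta=\frac\delta n\sum_av_a\theta_a
=\frac{\delta\Lambda}{2\mu n}\sum_{a>b}J_{ab}(v_a-v_b)
=\frac{\delta\Lambda}{8\mu n^2}\sum_{r=1}^{n-1}\frac{n-r}r
=\frac{\delta\Lambda(\Hn-1)}{8\mu n}.\label{shift}
\end{equation}
By \eqref{nk}, $4\err\le\bar\theta\le8\err\le R$. Assumption~\ref{as:f} holds.

To verify Assumption~\ref{as:flow}, we use flows along $\iota$ that depend only on the sites. It suffices to find $F_{ab}=-F_{ba}$ with
\[
\sum_bF_{ab}=p_a^z\,\mu(z\bar\theta-\theta_a),\qquad |F_{ab}|\le\Lambda\,p_a^zQ^z_{ab},
\]
and then to take $\varphi_{ij}=F_{ab}\,\iota/(p_a^zQ^z_{ab})$. For $z=0$, the choice $F_{ab}=-\Lambda J_{ab}\operatorname{sign}(a-b)/(2n)$ works.

For $z=1$, the same choice leaves the residual demand $r_a=\mu\bar\theta p_a^1-\mu\delta v_a\theta_a/n$ at site $a$. This is a difference of two nonnegative sequences, each with sum $\mu\bar\theta$. Hence $\sum_ar_a=0$ and $|\sum_{a\le b}r_a|\le\mu\bar\theta$ for all $b$. Add $\sum_{a\le b}r_a$ to $F_{b,b+1}$ and subtract it from $F_{b+1,b}$. All demands are now met. We have $p_a^1Q^1_{ab}\ge(1-\delta)J_{ab}/n$ and $J_{b,b+1}=1/8$. By \eqref{nk} and \eqref{shift}, the congestion is at most
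\[
\frac{\Lambda/2+8n\mu\bar\theta}{1-\delta}=\Lambda\,\frac{1/2+\delta\Hn-\delta}{1-\delta}\le\Lambda .
\]

\emph{Step 3: the noise.} Let $\D=\Q^1-\Q^0$. Let $\mathbf H$ have entries $1/(b-a)$ for $a\ne b$, and zero diagonal. The rows of $\D$ sum to zero, so direct substitution gives
\[
\D=\operatorname{diag}\Big(\frac\delta{8n(1+\delta v_a)}\Big)\big(\mathbf H-\operatorname{diag}(\mathbf H\1)\big).
\]
Hilbert's inequality states that $\|\mathbf H\|\le\pi$ for every $n$ \cite[Th.~294]{hlp}. In particular $\|\mathbf H\1\|\le\pi\sqrt n$.

Let $U=(U_1,\dots,U_n)$ with $U_a\in\mathbb C^d$ and $\|U_a\|^2\le P$. Matrices act on the site index, and $\|U\|$ is the unnormalized Euclidean norm. Both $\|\mathbf HU\|$ and $\|\operatorname{diag}(\mathbf H\1)U\|$ are at most $\pi\sqrt{nP}$. Therefore
\begin{equation}
\sum_ap_a^z\|(\D U)_a\|^2\le\frac3{2n}\Big(\frac\delta{4n}\Big)^24\pi^2nP\le\frac{4P}{(nk)^2}.\label{DU}
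\end{equation}
We also need two crude bounds:
\begin{equation}
\|\D\|\le\frac{\pi+\Hn}{4nk},\qquad \|\Q^z\|^2\le3 .\label{crude}
\end{equation}
The first uses $|(\mathbf H\1)_a|\le\Hn$. The second holds because $\Q^z$ is nonnegative, with row sums $1$ and column sums $\sum_ap^z_bQ^z_{ba}/p^z_a\le3$.

Gradients are exact. Number the communication rounds $t=1,\dots,T$. Let $U_{a,t}$ be the average signal sent from site $a$ in round $t$. Every agent at site $a$ receives the $a$th block of
\begin{equation}
Y_t=(\Q^z+\nu_t\D)\,U_t+\zeta_t .\label{true}
\end{equation}
Here $\nu_t\sim\mathcal N(0,\varsigma^2)$ with $\varsigma^2=(nk)^2/(8\,\SNR)$. The $2nd$ real coordinates of $\zeta_t$ are $\mathcal N(0,\sigc^2/(4d))$. All these variables are independent of each other, of $\mathsf S$ and of the placement.

This is \eqref{channel} with link noise $\nu_t(\D U_t)_a+\zeta_{a,t}$ at site $a$. Each of its two parts has conditional mean zero. Each contributes at most $\sigc^2/2$ to the variance, the first by \eqref{DU}. So Assumption~\ref{as:noise} holds, and every placement gives an instance.

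\emph{Step 4: removing the identities of the agents.} Draw the placement $\mathsf A$ uniformly among those with $Np_a^z$ agents at each site $a$. Let $\mathbb P_z$ be the joint law of $(\mathsf S,\mathsf A,\nu,Y)$.

Let $u_{i,t}(a)$ be the signal that agent $i$ would send in round $t$ if it held the loss of site $a$ and had received $Y_{a,1},\dots,Y_{a,t-1}$. It is a function of $\mathsf S$ and these receptions, and the function does not depend on $z$. Then
\[
U_{a,t}=\frac1{Np_a^z}\sum_{i:\,\mathsf A(i)=a}u_{i,t}(a).
\]
Define an auxiliary law $\tilde{\mathbb P}_z$ by replacing $U_t$ in \eqref{true} with $\bar U_t$, where
\[
\bar U_{a,t}=\frac1N\sum_{i=1}^Nu_{i,t}(a).
\]

Under $\tilde{\mathbb P}_z$, the placement is independent of $(\mathsf S,\nu,Y)$. Given these variables, $U_{a,t}$ is the mean of a sample of size $Np_a^z$ drawn without replacement from vectors with mean $\bar U_{a,t}$ and squared norm at most $P$. Its variance is at most $P/(Np_a^z)$. Hence $\tilde\E_z\|U_t-\bar U_t\|^2\le2n^2P/N$.

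The variable $\nu_t$ has mean zero and is independent of $U_t-\bar U_t$. The chain rule for relative entropy, with \eqref{N}, \eqref{contra} and \eqref{crude}, gives
\begin{align}
\KL(\tilde{\mathbb P}_z\|\mathbb P_z)
&=\frac{2d}{\sigc^2}\sum_{t=1}^T\tilde\E_z\big\|(\Q^z+\nu_t\D)(U_t-\bar U_t)\big\|^2\nonumber\\
&\le\frac{4dn^2\,T\,\SNR}N\Big(3+\frac{(\pi+\Hn)^2}{128\,\SNR}\Big)\le\frac1{50}.\label{kl1}
\end{align}

Under $\tilde{\mathbb P}_z$ we have $Y_t=(\Q^0+(z+\nu_t)\D)\bar U_t+\zeta_t$. So $(\mathsf S,Y)$ is a function of $\mathsf S$, $\zeta$ and the variables $z+\nu_t$, and this function does not depend on $z$. By data processing, the laws of $(\mathsf S,Y)$ under $\tilde{\mathbb P}_0$ and $\tilde{\mathbb P}_1$ have relative entropy at most
\begin{equation}
\frac T{2\varsigma^2}=\frac{4T\,\SNR}{(nk)^2}\le\frac1{50}.\label{kl2}
\end{equation}

\emph{Step 5: the contradiction.} Let $o_i(a)$ be the first coordinate of the output that agent $i$ would produce at site $a$. Let $\chi_i(a)$ be the indicator of $o_i(a)\ge\bar\theta/2$. Define the $[0,1]$-valued variables
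\[
\psi_z=\sum_a\frac1{nNp_a^z}\sum_{i:\,\mathsf A(i)=a}\chi_i(a),\qquad
\bar\psi=\frac1{nN}\sum_{a}\sum_{i=1}^N\chi_i(a).
\]
The protocol is $\err$-accurate for every placement. Moreover, $\bar\theta/2\ge2\err$ and $np_a^1\ge1-\delta\ge3/4$. Markov's inequality gives $\E_0\psi_0\le1/4$ and $\E_1[1-\psi_1]\le1/3$. Thus
\[
\E_1\psi_1-\E_0\psi_0\ge5/12 .
\]
On the other hand, the independence of $\mathsf A$ gives $\tilde\E_z\psi_z=\tilde\E_z\bar\psi$, and $\bar\psi$ depends only on $(\mathsf S,Y)$. Apply Pinsker's inequality with \eqref{kl1} for $z=0$ and $z=1$, and with \eqref{kl2}. This gives $\E_1\psi_1-\E_0\psi_0\le3/10$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Let $N\ge3$ be the largest integer with $\sqrt2\sin(\pi/N)\ge8/\rho$, and let $\gamma=2\sin^2(\pi/N)$. Since $\sin(\pi/N)\le2\sin(\pi/(N+1))$, we have $8/\rho\le\sqrt\gamma<16/\rho$. The bounds $2/N\le\sin(\pi/N)\le\pi/N$ then give $\rho/6\le N\le\rho$.

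On the ring, consider the eigenvectors $v_i^0=1$ and $v_i^1=\sqrt2\cos(2\pi i/N)$. Both have $\|\cdot\|_N$-norm one, and $\W v^z=(1-z\gamma)v^z$. Instance $z$ has exact gradients and
\[
f_i(x)=\frac\mu2\|x-4\err\,v_i^z\iota\|^2 .
\]
For $z=0$, the optimum is $4\err\iota$ and the congestion is zero. For $z=1$, the optimum is $0$. On the edges of the ring, $\varphi_{ij}=-4\mu\err(v_i^1-v_j^1)\iota/\gamma$ is a balancing flow. Neighboring entries of $v^1$ differ by at most $2\sqrt\gamma$, so the congestion is at most $8\mu\err/\sqrt\gamma\le\Lambda$.

In instance $z$, project each stacked quantity $\mathbf a$ to $\bar a=\frac1N\sum_iv_i^za_i$. Then $\|\bar a\|\le\|\mathbf a\|_N$. A projected query $\bar q$ yields the projected gradient $\mu(\bar q-4\err\iota)$ in both instances. The channel becomes
\[
\bar y_t=(1-z\gamma)\bar u_t+\bar\epsilon_t .
\]
All agents use the same linear rule. Hence $\bar u_t$ and the projected output are functions of the common randomness and the earlier $\bar y$'s, and these functions do not depend on $z$.

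The projected output has RMSE at most $\err$ from $4\err\iota$ for $z=0$, and from $0$ for $z=1$. As in Appendix~\ref{app:lower}, part (a), the relative entropy between the two laws of $(\mathsf S,\bar y)$ is at least $1/2$.

For the first bound, take $\epsilon_{\mathrm c,i,t}=v_i^z\,\sigc\nu_t\,\bar u_t/\|\bar u_t\|$ with $\nu_t$ i.i.d.\ $\mathcal N(0,1)$, and take zero noise if $\bar u_t=0$. This satisfies Assumption~\ref{as:noise}. Given the past, $\bar y_t$ is Gaussian on the real line spanned by $\bar u_t$, and the two means differ by $\gamma\bar u_t$. Each round therefore adds at most $\gamma^2\E\|\bar u_t\|^2/(2\sigc^2)\le\gamma^2\SNR/2$ to the relative entropy. Hence
\[
\Tc\ge\frac1{\gamma^2\SNR}\ge\frac{2^{-16}\rho^4}{\SNR}.
\]

For the second bound, let $d=1$ and let the link noise be i.i.d.\ circular Gaussian with variance $\sigc^2$. Each real component of $\bar\epsilon_t$ has variance $\sigc^2/(2N)$. Each round now adds at most $N\gamma^2\SNR$, so $\Tc\ge1/(2N\gamma^2\SNR)\ge2^{-17}\rho^3/\SNR$. \qed

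\end{document}
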